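\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bSig}{\bs{\Sigma}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A direct derivation of the breakdown points of the\\
spatially smoothed MRCD estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spatially smoothed minimum regularized covariance determinant (ssMRCD)
estimator of Puchhammer and Filzmoser selects subsets from several neighborhoods
by minimizing a sum of coupled determinants. This note gives a short proof of its
exact location, explosion and implosion breakdown points, with the raw MRCD as a
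special case. The proof consists of one two-sided eigenvalue bound and two
explicit contaminations. It needs no comparison of mixed subsets and no reduction
to a single neighborhood, and it holds for every data set in every dimension.
The boundary cases in which the formulas can fail are identified, and a direct
proof of the C-step theorem is included.
\end{abstract}

\noindent\textbf{Keywords:} Breakdown Point $\cdot$ MRCD $\cdot$ Spatial
Smoothing $\cdot$ C-step

\section{Introduction}

Outlier detection with Mahalanobis distances is only reliable if the outliers
cannot ruin the underlying estimates of location and covariance. The usual measure
of this resistance is the finite sample breakdown point \citep{DH83}, the smallest
share of the data whose replacement can carry an estimate beyond all bounds.

The Minimum Covariance Determinant (MCD) estimator \citep{R85} reaches a high
breakdown point by using only $h$ of the $n$ observations. Its regularized version,
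the MRCD of \citet{B20}, adds a multiple of a positive definite target matrix to
the subset covariance, and these authors note that this rules out implosion.
For spatial data, \citet{PF23} introduce the spatially smoothed MRCD (ssMRCD),
which averages such matrices across neighborhoods. Their main robustness result
gives the exact breakdown points of the MRCD and the ssMRCD (Theorems 2--4 of the
arXiv version, whose numbering we keep).

Related results exist for other objective functions. A penalized likelihood version
of the MCD is due to \citet{CGH12}, where, as far as we recall, the value
$\min(h,n-h+1)/n$ already appears. \citet{RR24} treat a cellwise likelihood with an
eigenvalue constraint, for data in general position and $h>n/2$. Multi-group
objectives are analyzed by \citet{PWF25}, for well-separated clusters, and by
\citet{Z26}. \citet{CH26} show that a regularized MCD for mixed-type data still
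identifies extreme outliers after contamination. For the ssMRCD, the original proof
is the only one we know.

That proof starts with a single neighborhood. It translates the optimal subset by a
large amount and then has to exclude all subsets that mix translated and original
points, which is done by expanding their variances and passing between matrix norms.
The two lower bounds are obtained by contradiction. Finally, the result is carried
over to several neighborhoods. This step needs care, because the ssMRCD subset of a
neighborhood need not be its MRCD subset.

Two observations remove most of this work. First, every selected observation
contributes a rank-one summand to the smoothed covariance matrices. Keeping only
this summand bounds its distance from the mean, so the location bound is an immediate
consequence of the covariance bound. Second, coincident observations contribute
nothing. A subset collapsed to one point is therefore optimal for all determinants
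at once, wherever the point lies, and no mixed subset has to be examined. Neither
observation is affected by the coupling of the neighborhoods.
From \citet{PF23} we retain the comparison with an uncontaminated subset and the
bound of the largest eigenvalue by the determinant. The general idea that distant
selected points force a large volume is classical \citep[see][]{LR91,GR05}.

Section~\ref{sec:method} defines the estimators and states their properties,
Section~\ref{sec:cstep} covers the C-step, and Section~\ref{sec:concl} concludes.
All proofs are collected in the appendix and use only elementary linear algebra.
The main one is in Appendix~\ref{app:main}.

\section{Methodology}\label{sec:method}

\subsection{Spatially smoothed MRCD estimators}

Let $\bs{X}$ consist of $\bs{x}_1,\ldots,\bs{x}_n\in\mathbb{R}^p$, and let the
neighborhoods $a_1,\ldots,a_N$ of sizes $n_1,\ldots,n_N$ partition
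$\{1,\ldots,n\}$. Fix integers $2\le h_j\le n_j$. A \emph{subset combination}
$\cH=(H_1,\ldots,H_N)$ consists of sets $H_j\subseteq a_j$ with $|H_j|=h_j$.
Write $\bmu_j=\bmu_j(\cH)$ for the mean of the observations in $H_j$, and set
\[
 \bs{K}_j(\cH)=\rho_j\bs{T}+(1-\rho_j)\,c_j\Cov(\bs{X}_{H_j}).
\]
The positive definite target $\bs{T}$, the regularization parameters
$\rho_j\in[0,1)$ and the consistency factors $c_j>0$ are fixed.

Smoothing is governed by $\lambda\in[0,1]$ and weights $\omega_{lj}\ge0$ with
$\omega_{ll}=0$ and $\sum_j\omega_{lj}=1$. With $b_{ll}=1-\lambda$ and
$b_{lj}=\lambda\omega_{lj}$ for $j\ne l$, define
\[
 \bSig_l(\cH)=\sum_{j=1}^N b_{lj}\bs{K}_j(\cH),
 \qquad
 f_{\bs{X}}(\cH)=\sum_{l=1}^N\det\bSig_l(\cH).
\]
The ssMRCD estimates are $\hat{\bmu}_j=\bmu_j(\cH^*)$ and
$\hat{\bSig}_j=\bSig_j(\cH^*)$, where $\cH^*$ minimizes $f_{\bs{X}}$.
The \emph{raw MRCD} is the case $N=1$, $b_{11}=1$.

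Writing out the sample covariances gives a sum of positive semidefinite matrices,
\begin{equation}\label{eq:sum}
 \bSig_l(\cH)=r_l\bs{T}+\sum_{j=1}^N\sum_{k\in H_j}
 b_{lj}\gamma_j\,(\bs{x}_k-\bmu_j)(\bs{x}_k-\bmu_j)',
\end{equation}
where $r_l=\sum_j b_{lj}\rho_j$ and $\gamma_j=(1-\rho_j)c_j/(h_j-1)>0$.
The divisor $h_j$ would serve equally well. We assume throughout that
\begin{equation}\label{eq:ass}
 \text{every $r_l$ is positive, and for every $i$ there is an $l$ with $b_{li}>0$.}
\end{equation}
In words, every smoothed matrix is regularized, and every neighborhood enters the
objective. Both conditions are automatic if all $\rho_j>0$ and $\lambda<1$.

\subsection{Theoretical properties}

The statements in this subsection are those of \citet{PF23}, with the parameter
ranges made explicit. The first is recalled for completeness, together with its
original argument.

\begin{theorem}[Affine equivariance]\label{thm:equi}
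If the target is a positive definite, affine equivariant covariance estimator
$\bs{T}(\bs{X})$, then all $\hat{\bmu}_j$ and $\hat{\bSig}_j$ are affine equivariant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:equi}.
\end{proof}

From now on $\bs{T}$ is fixed. Suppose that $m$ observations of $a_i$ are replaced
by arbitrary points. We speak of \emph{location breakdown}, \emph{explosion} or
\emph{implosion} if, for some $j$, this can make
\[
 \norm{\hat{\bmu}_j},\qquad \lambda_{\max}(\hat{\bSig}_j)
 \qquad\text{or}\qquad 1/\lambda_{\min}(\hat{\bSig}_j),
\]
respectively, arbitrarily large. Here $\lambda_{\max}$ and $\lambda_{\min}$ are the
extreme eigenvalues, and in case of ties every minimizer of the objective is admitted.
Let $m_i^*$ be the smallest such $m$, with $m_i^*=n_i$ if there is none. The
corresponding breakdown point is $\min_i m_i^*/n_i$. The next three theorems hold for
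every data set $\bs{X}$.

\begin{theorem}\label{thm:raw}
For $0<\rho<1$, the raw MRCD has location breakdown point $\min(h,n-h+1)/n$,
explosion breakdown point $(n-h+1)/n$ and implosion breakdown point $1$.
\end{theorem}

\begin{theorem}\label{thm:loc}
The ssMRCD has location breakdown point
\[
 \min_{i=1,\ldots,N}\ \frac{\min(h_i,\,n_i-h_i+1)}{n_i}.
\]
\end{theorem}

\begin{theorem}\label{thm:cov}
The ssMRCD has implosion breakdown point $1$ and explosion breakdown point
\[
 \min_{i=1,\ldots,N}\ \frac{n_i-h_i+1}{n_i}.
\]
\end{theorem}
\begin{proof}
Theorems~\ref{thm:raw}--\ref{thm:cov} are proved together in Appendix~\ref{app:main}.
\end{proof}

Our definition follows the verbal one of \citet{PF23}. Their displayed formulas
look only at the estimate with index $j=i$. The proof gives the same values for this
version, except for explosion at $\lambda=1$. In that case $\hat{\bSig}_i$ contains
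no observation of $a_i$ and cannot explode, so the verbal definition is needed.

The remaining restrictions cannot be dropped either. For $\rho=1$ the raw MRCD
covariance is constant, and for $\rho=0$ it becomes singular when $h$ points coincide.
If $b_{li}=0$ for all $l$, which requires $\lambda=1$, then every choice of $H_i$ is
optimal. One outlier in $a_i$ then breaks $\hat{\bmu}_i$, whereas no number of
outliers in $a_i$ causes explosion. The convention on ties matters only for degenerate
data, as explained after the proof.

\section{Algorithm and C-step}\label{sec:cstep}

In practice the minimizer is approximated by concentration steps (C-steps), which
select the observations closest to the current fit. For the MCD, \citet{RVD99}
justify this step with a characterization of the covariance matrix by \citet{G88}.
\citet{B20} extend it to the MRCD by appending $p+1$ weighted artificial points,
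and \citet{PF23} adapt that construction to obtain the following theorem.

\begin{theorem}\label{thm:cstep}
Let $\lambda<1$, and fix a subset combination $\cH^0$ and an index $i$. Put
\[
 d(\bs{x})=(\bs{x}-\bmu_i(\cH^0))'\,\bSig_i(\cH^0)^{-1}(\bs{x}-\bmu_i(\cH^0)).
\]
Let $\cH^1$ arise from $\cH^0$ by replacing $H_i^0$ with a set $H_i^1\subseteq a_i$
of size $h_i$ such that
$\sum_{k\in H_i^1}d(\bs{x}_k)\le\sum_{k\in H_i^0}d(\bs{x}_k)$. Then
\[
 \det\bSig_i(\cH^1)\le\det\bSig_i(\cH^0),
\]
and equality holds exactly when $\bs{K}_i(\cH^1)=\bs{K}_i(\cH^0)$ and
$\bmu_i(\cH^1)=\bmu_i(\cH^0)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cstep}.
\end{proof}

No artificial points are needed, since the target and the other neighborhoods cancel
in the difference of the two matrices. What remains is the tangent inequality for the
log-determinant, a standard tool of Gaussian likelihood theory
\citep[for the likelihood view of the MCD, see][]{RR24}. As in the original, the
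theorem concerns the $i$-th summand of the objective only.

\section{Conclusions}\label{sec:concl}

The breakdown points of the MRCD and the ssMRCD can be read off the sum
\eqref{eq:sum}. The target term prevents implosion and lets the objective control the
largest eigenvalue, and a single rank-one term lets this eigenvalue control the mean.
The proof gives explicit bounds, which remain valid when all neighborhoods are
contaminated at the same time. Like the original theorems, the breakdown results refer
to the exact minimizer with a fixed target and fixed regularization parameters.

\appendix
\section{Proofs}

\subsection{Affine equivariance}\label{app:equi}

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
Under $\bs{x}\mapsto\bs{A}\bs{x}+\bs{u}$ with $\bs{A}$ non-singular, $\bmu_j(\cH)$
becomes $\bs{A}\bmu_j(\cH)+\bs{u}$, and by \eqref{eq:sum} $\bSig_l(\cH)$ becomes
$\bs{A}\bSig_l(\cH)\bs{A}'$. The objective is multiplied by $(\det\bs{A})^2>0$ and
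thus keeps its minimizers.
\end{proof}

\subsection{Breakdown points}\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:raw}, \ref{thm:loc} and \ref{thm:cov}]
Let $\bs{Y}=(\bs{y}_1,\ldots,\bs{y}_n)'$ agree with $\bs{X}$ outside a set
$E\subseteq a_i$ of $m$ indexes, and let $\hat{\bmu}_j,\hat{\bSig}_j$ be the
estimates given by a minimizer $\cH^*$ of $f_{\bs{Y}}$. The constants
\[
 \delta=\lambda_{\min}(\bs{T})\min_l r_l>0,\qquad
 R=\max_k\norm{\bs{x}_k},\qquad
 C=\delta^{1-p}\max_{\cH}f_{\bs{X}}(\cH)
\]
do not depend on the contamination, and $\norm{\hat{\bmu}_j}\le R$ for $j\neq i$.

Keeping only the first summand in \eqref{eq:sum} shows that all eigenvalues of every
$\hat{\bSig}_l$ are at least $\delta$. Hence implosion never occurs, and
$\delta^{p-1}\lambda_{\max}(\hat{\bSig}_l)\le\det\hat{\bSig}_l\le f_{\bs{Y}}(\cH^*)$.
Keeping instead one rank-one summand gives the left half of
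\begin{equation}\label{eq:key}
 b_{li}\gamma_i\,\norm{\bs{y}_k-\hat{\bmu}_i}^2
 \ \le\ \lambda_{\max}(\hat{\bSig}_l)
 \ \le\ \delta^{1-p}f_{\bs{Y}}(\cH^*)
 \qquad\text{for all $l$ and all $k\in H_i^*$.}
\end{equation}
By \eqref{eq:ass} we can fix $l$ with $\beta=b_{li}\gamma_i>0$, taking $l=i$ if
$\lambda<1$. Let $\bs{v}$ be a unit vector and $t>R$.

\medskip\noindent
\textbf{a. Few exchanged points.}
If $m\le n_i-h_i$, some combination $\cH$ avoids $E$, so
$f_{\bs{Y}}(\cH^*)\le f_{\bs{Y}}(\cH)=f_{\bs{X}}(\cH)$. By \eqref{eq:key},
$\lambda_{\max}(\hat{\bSig}_j)\le C$ for all $j$. If also $m<h_i$, then $H_i^*$
contains some $k\notin E$, and \eqref{eq:key} gives
$\norm{\hat{\bmu}_i}\le R+\sqrt{C/\beta}$.

\medskip\noindent
\textbf{b. Exchanging $m=n_i-h_i+1$ points.}
Place them at $t\bs{v},2t\bs{v},\ldots,mt\bs{v}$. At least one of them is selected,
so $\bs{v}'\hat{\bmu}_i\ge t/h_i-R$. Its distance from any other point of $H_i^*$ is
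at least $t-R$, and such a point exists because $h_i\ge2$. One of the two is at least
$(t-R)/2$ away from $\hat{\bmu}_i$, so \eqref{eq:key} gives
$\lambda_{\max}(\hat{\bSig}_l)\ge\beta(t-R)^2/4$.

\medskip\noindent
\textbf{c. Exchanging $m=h_i$ points.}
Place all of them at $t\bs{v}$. Replacing $H_i^*$ by $E$ deletes the positive
semidefinite terms with $j=i$ from each sum \eqref{eq:sum} and leaves the other terms
unchanged, so no determinant increases. The new combination is again a minimizer,
and its $i$-th mean is $t\bs{v}$.

\medskip
Letting $t\to\infty$, we obtain $m_i^*=n_i-h_i+1$ for explosion from a and b, and
$m_i^*=\min(h_i,n_i-h_i+1)$ for location from a, b and c. Dividing by $n_i$ and
minimizing over $i$ proves Theorems~\ref{thm:loc} and \ref{thm:cov}.
Theorem~\ref{thm:raw} is the case $N=1$.
\end{proof}

\noindent\emph{Simultaneous contamination.}
Inequality \eqref{eq:key} holds for arbitrary $\bs{Y}$. Part a therefore applies,
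with the same constants, when $m_j\le n_j-h_j$ observations are exchanged in every
$a_j$. All covariance estimates stay bounded, and so does each $\hat{\bmu}_i$ with
$m_i<h_i$.

\medskip\noindent\emph{Ties.}
Parts a and b hold for every minimizer. In part c, the deletion strictly lowers
$\det\hat{\bSig}_l$ unless all points of $H_i^*$ coincide. So every minimizer has
$H_i^*=E$, provided that no $h_i$ of the remaining original points of $a_i$ coincide.
In the usual range $h_i\ge n_i/2$ this can be ensured by the choice of $E$, unless
$n_i=2h_i$ and all observations of $a_i$ are equal. In this range the theorems thus
hold for every tie-breaking rule, apart from that one case. There some convention is
unavoidable: if all $2h_i$ observations are zero, the rule that prefers the smallest
$\norm{\hat{\bmu}_i}$ withstands $h_i$ exchanges.

\subsection{C-step}\label{app:cstep}

\begin{proof}[Proof of Theorem~\ref{thm:cstep}]
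For $s=0,1$ write $\bSig^s=\bSig_i(\cH^s)$ and $\bmu^s=\bmu_i(\cH^s)$, and put
$\bs{z}_k=\bs{x}_k-\bmu^0$. Centering both subsets at $\bmu^0$ in \eqref{eq:sum} gives
\[
 \bSig^1-\bSig^0=(1-\lambda)\gamma_i\Bigl[\sum_{k\in H_i^1}\bs{z}_k\bs{z}_k'
 -\sum_{k\in H_i^0}\bs{z}_k\bs{z}_k'-h_i(\bmu^1-\bmu^0)(\bmu^1-\bmu^0)'\Bigr].
\]
Applying $\ln\theta\le\theta-1$ to the eigenvalues $\theta$ of the positive definite
matrix $(\bSig^0)^{-1/2}\bSig^1(\bSig^0)^{-1/2}$, we find
\begin{align*}
 \ln\frac{\det\bSig^1}{\det\bSig^0}
 &\le\tr\bigl[(\bSig^0)^{-1}(\bSig^1-\bSig^0)\bigr]\\
 &=(1-\lambda)\gamma_i\Bigl[\sum_{k\in H_i^1}d(\bs{x}_k)
 -\sum_{k\in H_i^0}d(\bs{x}_k)-h_i\,d(\bmu^1)\Bigr]\le0 .
\end{align*}
If the determinants are equal, then every $\theta$ equals $1$ and $d(\bmu^1)=0$,
that is, $\bSig^1=\bSig^0$ and $\bmu^1=\bmu^0$. The converse is immediate. Since
$\bSig^1-\bSig^0=(1-\lambda)(\bs{K}_i(\cH^1)-\bs{K}_i(\cH^0))$, this is the stated
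condition.
\end{proof}

\end{document}
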